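\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{exam}{Example}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\BL}{\mathcal{B}(\Omega,r)}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Gradient Adaptation over General Directed Graphs without Persistent Excitation: A Sharp Gain--Bandwidth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the unmodified gradient adaptive law for cooperative tracking over a fixed directed graph rooted at the leader. For first-order followers with heterogeneous regressors of amplitude at most $r$ and bandwidth at most $\Omega$, we prove global asymptotic tracking, without persistent excitation, whenever
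$$(\mu_1\lambda_*)^2>\mu_2r^2\lambda_*+\Omega^2/4 .$$
Here $\mu_1$ is the coupling gain, $\mu_2$ is the adaptation gain, and $\lambda_*$ is the smallest real part of an eigenvalue of the grounded Laplacian. For followers of dimension at least two the condition is sharp: under the reverse strict inequality, some weighted directed ring with the same $\lambda_*$ is exponentially unstable. For such followers with a common band-limited regressor, we obtain a necessary and sufficient condition on each individual graph. For heterogeneous regressors and slow adaptation, we determine the critical bandwidth of each graph. The main tool is a Bernstein-type inequality, which yields a frequency-domain test for adaptive error systems that are not positive real. Finally, for exactly parameterized analytic followers of any order and an analytic leader with bounded trajectories, we show that a large coupling gain gives semi-global asymptotic tracking, again without excitation or leakage.
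\end{abstract}

\section{INTRODUCTION}

In cooperative tracking of uncertain multi-agent systems, each follower must learn the difference between its own dynamics and those of a leader that it may never observe directly. The simplest scheme is the gradient law. Each follower feeds back its disagreement with its neighbors, and integrates the product of this disagreement and a regressor. The scheme needs no exchange of parameter estimates, and laws of this type are widely used over undirected graphs \cite{BAW,YuXia,WangHuang}. On a fixed undirected graph the network is passive, so the tracking error converges for all positive gains whether or not the regressors are persistently exciting (PE).

Over a directed graph passivity is generally lost. One response is to add leakage to the adaptive law \cite{DasLewis,ZhangLewis}. This gives ultimate boundedness, but a residual error remains even when the parameterization is exact \cite[Example 2.2]{Imran}. Another response is to change the scheme, using immersion and invariance \cite{Imran}, robustifying terms \cite{WWH}, or local reference models \cite{MRS}. See also \cite{SLA} for adaptation in strongly coupled networks under PE, and \cite{Wafi} for recent work on adaptive estimation over directed graphs.

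Wang, Zhang and Chen \cite{WZC} kept the gradient law. They chose local gains by the Fisher--Fuller theorem \cite{FF}, so that the scaled Laplacian has a real and simple spectrum. For such gains they proved exponential stability when all followers share one PE regressor \cite[Lemma 8]{WZC}. They also gave a semi-global observer for a multi-tone leader, with a lower bound on the coupling gain that tends to infinity as the weakest tone fades.

This leaves a basic question. Does the gradient law work on an arbitrary directed graph, with different regressors at different nodes and no excitation, and how much coupling does it need? Classical averaging theory \cite{RK,Anderson} treats error systems that are positive real only at low frequencies. Its stability conclusions, however, rest on an exponentially stable averaged system, and hence on excitation. Nor is a large gain automatically enough: Proposition~\ref{P-chirp} gives one regressor, with all derivatives bounded, that causes divergence for all gains whenever the scaled Laplacian has a non-real eigenvalue.

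We show that a bound on the bandwidth of the regressors can replace excitation. The graph is fixed and rooted at the leader throughout, and the contributions are as follows.
\begin{enumerate}
\item We prove a Bernstein-type inequality for the product of a band-limited regressor and a time-varying parameter. It gives a frequency-domain convergence test for gradient adaptation around a stable linear plant, which requires neither PE nor positive realness at high frequencies (Lemmas~\ref{L-bern} and~\ref{L-fdi}).
\item For first-order followers with band-limited regressors, we obtain the global gain condition stated in the abstract. It holds for arbitrary positive local gains. For followers of dimension at least two, it is the best possible condition in terms of $\lambda_*$, up to the case of equality (Theorem~\ref{T-main}).
\item For each individual graph we find the exact stability region for a common band-limited regressor, again in dimension at least two (Theorem~\ref{T-common}). We also find the critical bandwidth for heterogeneous regressors under slow adaptation. It is infinite exactly when every strong component is detailed balanced (Theorem~\ref{T-slow}).
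\item For exactly parameterized analytic followers of any order and a bounded analytic leader, we prove semi-global asymptotic tracking under a large coupling gain, without PE or leakage (Theorem~\ref{T-nonlin}).
\end{enumerate}

Several ingredients come from earlier work. The proof of Lemma~\ref{L-bern} uses the fact that bounded analytic functions multiply weighted Bergman spaces, a classical idea in the theory of Toeplitz operators (cf.\ \cite{Rab}). The homotopy in Lemma~\ref{L-fdi} follows the method of integral quadratic constraints \cite{MR}. The instability part of Theorem~\ref{T-slow} combines averaging \cite{RK} with a separation argument of the kind used in \cite{MT}. The use of Noetherianity in Lemma~\ref{L-anal} is in the spirit of \cite{RY}. To our knowledge, the resulting adaptive stability test and gain--bandwidth conditions are new.

Section~\ref{S-pre} fixes the setting. Section~\ref{S-main} treats band-limited regressors, and Section~\ref{S-non} treats nonlinear followers. Section~\ref{S-ex} works out two networks and Section~\ref{S-con} concludes. Three lemmas are proved in the appendices.

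\section{Preliminaries and problem formulation}\label{S-pre}

\subsection{Notations}
We write $\ii=\sqrt{-1}$, $a_+=\max\{a,0\}$, and $\He M=(M+M^*)/2$. Inequalities between Hermitian matrices are in the sense of definiteness. The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. The norm and inner product of $L^2$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. Functions on $[0,\infty)$ are extended by zero unless stated otherwise. The Fourier transform is normalized by $f(t)=(2\pi)^{-1/2}\int e^{\ii\omega t}\mathcal Ff(\omega)\,d\omega$. The numerical range of $M$ is $\{u^*Mu:|u|=1\}$. The letter $C$ denotes constants that may change from line to line.

\subsection{Graph theory}
The leader is node $0$ and the followers are $1,\dots,N$. The weight $a_{ij}\ge0$ is positive when follower $i$ receives information from node $j$, and $a_{ii}=0$. Define $H\in\R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\neq j$. A strong component of the follower graph is \emph{detailed balanced} if there are $k_i>0$ with $k_ia_{ij}=k_ja_{ji}$ for all its nodes $i,j$. The following assumption is in force throughout.

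\begin{ass}\label{A-graph}
Every follower can be reached from the leader by a directed path.
\end{ass}

\subsection{Matrix theory}
Fix arbitrary local gains $d_i>0$, for example $d_i=1$. Put $D=\diag(d_1,\dots,d_N)$ and
$$Y=DH,\qquad \lambda_*=\min\{\re\lambda:\lambda\text{ is an eigenvalue of }Y\}.$$
We call $Y$ the grounded Laplacian. Under Assumption~\ref{A-graph} it is a nonsingular $M$-matrix \cite{WZC}, so $\lambda_*>0$. For a positive diagonal matrix $B=\diag(b_1,\dots,b_N)$, write $Y_B=B^{1/2}YB^{-1/2}$.

\begin{lem}\label{L-M}
For each $\lambda<\lambda_*$ there is a positive diagonal $B$ with $\He Y_B\ge\lambda I$.
\end{lem}
\begin{proof}
The matrix $Y-\lambda I$ is a nonsingular $M$-matrix. By \cite[Theorem 6.2.3]{BP}, $\He(B(Y-\lambda I))>0$ for some positive diagonal $B$.
\end{proof}

\subsection{Problem formulation}
The agents have states $q_i\in\R^m$ and satisfy
$$\dot q_0=h_0(t),\qquad \dot q_i=h_i(t)+u_i,\qquad h_0(t)-h_i(t)=\psi_i(t)^T\theta_i^\circ .$$
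Follower $i$ knows its regressor $\psi_i(t)\in\R^{p_i\times m}$ but not the constant $\theta_i^\circ\in\R^{p_i}$. The gradient law is
\begin{equation}\label{law}
e_i=d_i\sum_{j=0}^Na_{ij}(q_i-q_j),\qquad u_i=-\mu_1e_i+\psi_i^T\hat\theta_i,\qquad \dot{\hat\theta}_i=-\mu_2\psi_ie_i,
\end{equation}
with $\mu_1,\mu_2>0$.

\begin{defi}
For $\Omega\ge0$ and $r>0$, the class $\BL$ consists of the continuous real matrix functions $\psi$ on $\R$, of any size, such that $\sup_t\|\psi(t)\|\le r$ and the distribution $\mathcal F\psi$ is supported in $[-\Omega,\Omega]$. A regressor is PE if there are $\alpha_0,T_0>0$ with $\int_t^{t+T_0}\psi\psi^T\ge\alpha_0I$ for all $t\ge0$.
\end{defi}

The class is invariant under time shifts. It contains multi-tone signals with arbitrarily many, arbitrarily weak and arbitrarily close tones, and also signals that fade or are not recurrent. Each $\psi\in\BL$ has bounded derivatives of all orders and extends to an entire function with
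\begin{equation}\label{PW}
\|\psi(t+\ii y)\|\le re^{\Omega|y|}.
\end{equation}
These facts follow from the Paley--Wiener--Schwartz, Phragm\'en--Lindel\"of and Bernstein theorems \cite{Hor,Boas}, applied to $u^*\psi v$ for unit vectors $u,v$.

\begin{prob}\label{Prob}
Find the gains for which \eqref{law} gives bounded estimates and $q_i-q_0\to0$, for all initial conditions, all $\theta_i^\circ$ and all $\psi_1,\dots,\psi_N\in\BL$.
\end{prob}

\section{Analysis of the adaptive law}\label{S-main}

\subsection{Error system}
Let $x=\col(q_i-q_0)$, $\theta=\col(\hat\theta_i-\theta_i^\circ)$ and $\psi=\diag(\psi_1,\dots,\psi_N)$. Then $\psi\in\BL$ if all $\psi_i\in\BL$, and
\begin{equation}\label{net}
\dot x=-\mu_1e+f,\qquad e=(Y\otimes I_m)x,\qquad f=\psi^T\theta,\qquad \dot\theta=-\mu_2\psi e .
\end{equation}
Multiplying $x_i$ and $\theta_i$ by $\sqrt{b_i}$ replaces $Y$ by $Y_B$ and leaves $\psi$ unchanged. System \eqref{net} is a special case of
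\begin{equation}\label{gen}
\dot x=A_px+B_pf,\qquad e=C_px,\qquad f=\psi^T\theta,\qquad\dot\theta=-\mu_2\psi e,
\end{equation}
where $A_p$ is Hurwitz and $G(s)=C_p(sI-A_p)^{-1}B_p$ is square. We allow complex matrices and states in \eqref{gen}. For \eqref{net}, $G(s)=(sY^{-1}+\mu_1I)^{-1}\otimes I_m$. The factor $I_m$ has no effect on frequency-domain inequalities, and we omit it there.

\begin{defi}\label{D-conv}
System \eqref{gen} is \emph{convergent} on a class of regressors if there is $C$ such that, for every regressor in the class, every solution satisfies
$$\sup_{t\ge0}\big(|x(t)|+|\theta(t)|\big)+\|x\|_2+\|f\|_2\le C\big(|x(0)|+|\theta(0)|\big),\qquad x(t)\to0,\qquad f(t)\to0,$$
and the origin is exponentially stable whenever the regressor is also PE.
\end{defi}

From now on we write
$$g=\mu_2r^2,\qquad w(\omega)=(|\omega|-\Omega)_+ .$$

\begin{rem}
Suppose that each $\dot x_i$ contains an additional term $Sx_i$ with $S$ skew-symmetric, as for the leader of \cite{WZC}. The substitution $x_i\mapsto e^{-St}x_i$ removes this term and replaces $\psi_i$ by $\psi_ie^{St}$. The sufficient conditions below then apply with $\Omega$ a bound on the bandwidths of these products.
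\end{rem}

\subsection{Some technical lemmas}

The derivative of $f=\psi^T\theta$ contains the term $\dot\psi^T\theta$. Without excitation $\theta$ need not be square integrable, so estimating this term by $|\theta|$ is of no use. The next lemma shows that the part of $f$ outside the band is controlled by $\dot\theta$ alone.

\begin{lem}\label{L-bern}
If $\psi\in\BL$, $\theta\in H^1(\R)$ and $f=\psi^T\theta$, then
\begin{equation}\label{bern}
\|w\,\mathcal Ff\|_2\le r\|\dot\theta\|_2 .
\end{equation}
In particular, $\|\dot f\|_2\le\Omega\|f\|_2+r\|\dot\theta\|_2$.
\end{lem}
\begin{proof}
See Appendix~\ref{App-A}.
\end{proof}

Combining \eqref{bern} with the passivity of the gradient law gives the following test.

\begin{lem}\label{L-fdi}
Suppose that there is $\tau\ge0$ such that
\begin{equation}\label{fdi}
\tau\He G(\ii\omega)+w(\omega)^2I-g^2G(\ii\omega)^*G(\ii\omega)>0\qquad\text{for all }\omega\in\R .
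\end{equation}
Then \eqref{gen} is convergent on $\BL$. Moreover, if $\He G(\ii\omega)>0$ for $|\omega|\le\Omega$, then \eqref{fdi} holds with $\tau=g$ for all sufficiently small $g>0$.
\end{lem}
\begin{proof}
See Appendix~\ref{App-B}.
\end{proof}

The test is not specific to networks, as the following example shows.

\begin{exam}
Let $G(s)=1/(s^2+a_1s+a_0)$ with $a_0,a_1>0$, which is not positive real. After division by $|G|^2$, the left side of \eqref{fdi} is at least $\tau(a_0-\omega^2)+\chi(\omega^2)-g^2$, where $\chi(u)=a_1^2u(\sqrt u-\Omega)_+^2$ is convex and nondecreasing. Taking $\tau=\chi'(a_0)$ gives convergence on $\BL$ whenever
$$g<a_1\sqrt{a_0}\,(\sqrt{a_0}-\Omega).$$
For $\Omega=0$ this is the Routh--Hurwitz condition for $s^3+a_1s^2+a_0s+g$.
\end{exam}

\begin{lem}\label{L-range}
Let $\tilde Y$ be a complex matrix whose eigenvalues have positive real parts, and let $\beta\ge0$, $\gamma>0$. Suppose that every point $a+\ii b$ of the numerical range of $\tilde Y^{-1}$ satisfies $|b|\le\beta$ and $b^2\le\gamma a$. If
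$$\mu_1^2>\beta\Omega\mu_1+\gamma g,$$
then $G(s)=(s\tilde Y^{-1}+\mu_1I)^{-1}$ satisfies \eqref{fdi} for some $\tau\ge0$.
\end{lem}
\begin{proof}
Let $e=G(\ii\omega)f$ with $|e|=1$. Put $a+\ii b=e^*\tilde Y^{-1}e$ and $u=|\omega b|/\mu_1$. Then $e^*f=\mu_1-\omega b+\ii\omega a$. Hence $\re e^*f\ge\mu_1(1-u)$ and $|f|\ge|\omega|a\ge|\omega|b^2/\gamma$. It follows that
$$w(\omega)^2|f|^2\ge\chi(u):=\gamma^{-2}\mu_1^2u^2(\mu_1u-\beta\Omega)_+^2 .$$
The function $\chi$ is convex and nondecreasing on $[0,\infty)$, and $\chi(1)>g^2$ by hypothesis. With $\tau=\chi'(1)/\mu_1$,
$$\tau\re e^*f+w^2|f|^2-g^2\ge\chi'(1)(1-u)+\chi(u)-g^2\ge\chi(1)-g^2>0 .$$
Since $G(\ii\omega)$ is invertible, this proves \eqref{fdi}.
\end{proof}

For the converse results we use rotating regressors. Let $m\ge2$ and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, and give every follower the regressor
\begin{equation}\label{rot}
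\psi_i(t)=\rho(t)\,[\,e^{-\phi(t)J}\ \ 0\,]\in\R^{2\times m},\qquad\dot\phi=\nu .
\end{equation}
Set $y_i=e^{\phi J}\theta_i$, and take the last $m-2$ coordinates of each $x_i$ to be zero. Restrict the complexification of \eqref{net} to the tensor product of an eigenvector of $Y$, with eigenvalue $\lambda$, and an eigenvector of $J$, with eigenvalue $\ii$. The two scalar amplitudes satisfy
\begin{equation}\label{mode}
\dot x=-\mu_1\lambda x+\rho y,\qquad \dot y=\ii\nu y-\mu_2\lambda\rho x .
\end{equation}
Real and imaginary parts give real solutions of \eqref{net}. For $\re\lambda>0$ define
$$\beta(\lambda)=\frac{|\im\lambda|}{|\lambda|^2},\qquad\gamma(\lambda)=\frac{(\im\lambda)^2}{|\lambda|^2\re\lambda}.$$
If $1/\lambda=a+\ii b$, then $\beta(\lambda)=|b|$ and $\gamma(\lambda)=b^2/a$.

\begin{lem}\label{L-rot}
Let $m\ge2$, and let $\lambda$ be an eigenvalue of $Y$ with $\mu_1^2\le\beta(\lambda)\Omega\mu_1+\gamma(\lambda)g$. Then, for $\rho=r$ and some constant $\nu\in[0,\Omega]$, the PE regressor \eqref{rot} produces a solution with $x\not\to0$. If the inequality is strict, it produces a solution in which $x$ grows exponentially.
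\end{lem}
\begin{proof}
The eigenvalue is not real. Passing to $\bar\lambda$ if necessary, assume $b>0$, and put $\omega_*=\mu_1/b$. The hypothesis reads $a\omega_*(\omega_*-\Omega)\le g$. Take $\nu=\Omega$ if $\Omega<\omega_*$, and take $\nu$ slightly below $\omega_*$ otherwise. Then
$$0<g_*:=a\omega_*(\omega_*-\nu)\le g,$$
with $g_*<g$ in the strict case. The eigenvalues of \eqref{mode} are the roots of
$$(s/\lambda+\mu_1)(s-\ii\nu)+g=0 .$$
Regard $g>0$ as a variable. A root $s=\ii\omega$ must satisfy $\ii(\omega-\nu)(\mu_1-b\omega+\ii a\omega)=-g$, which holds exactly when $\omega=\omega_*$ and $g=g_*$. As $g\to\infty$, the roots are asymptotic to $\pm\sqrt{-g\lambda}$, so one of them has positive real part. By continuity such a root exists for every $g>g_*$. Finally, every eigenvector of \eqref{mode} has $x\ne0$.
\end{proof}

\subsection{Convergence analysis}

Our main result answers Problem~\ref{Prob} in terms of a single graph quantity.

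\begin{thm}\label{T-main}
\begin{enumerate}
\item For every graph satisfying Assumption~\ref{A-graph}, every positive diagonal $D$ and every $m\ge1$, system \eqref{net} is convergent on the class of all $\psi_1,\dots,\psi_N\in\BL$, provided that
\begin{equation}\label{main}
(\mu_1\lambda_*)^2>\mu_2r^2\lambda_*+\frac{\Omega^2}{4}.
\end{equation}
\item Let $m\ge2$, and let $\lambda_*,\mu_1,\mu_2,r>0$ and $\Omega\ge0$ satisfy the reverse strict inequality. Then there are a weighted directed ring with this value of $\lambda_*$, in which every follower is linked to the leader, and a common PE regressor in $\BL$, for which $x$ grows exponentially along some solution.
\end{enumerate}
\end{thm}
\begin{proof}
1) Choose $\lambda\in(0,\lambda_*)$ with $4\lambda(\lambda\mu_1^2-g)>\Omega^2$. By Lemma~\ref{L-M} we may assume that $\He Y\ge\lambda I$. Fix $\omega$ and a vector $f\ne0$. Put $x=(\ii\omega I+\mu_1Y)^{-1}f$ and $e=Yx=G(\ii\omega)f$. Since $f=\ii\omega x+\mu_1e$,
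$$\lambda|f-\mu_1e|^2=\lambda\omega^2|x|^2\le\omega^2\re e^*x=\omega\im e^*f\le|\omega||e||f| .$$
Also, $|\omega|\le\Omega+w(\omega)$ gives
$$|\omega||e||f|\le\Omega|e||f|+\frac{w^2|f|^2}{2g}+\frac g2|e|^2 .$$
Expanding $|f-\mu_1e|^2$ and combining the two estimates, we get
$$2\lambda\mu_1\re e^*f+\frac{w^2|f|^2-g^2|e|^2}{2g}\ \ge\ \lambda|f|^2-\Omega|e||f|+(\lambda\mu_1^2-g)|e|^2 .$$
The right side is positive by the choice of $\lambda$. Thus \eqref{fdi} holds with $\tau=4g\lambda\mu_1$, and Lemma~\ref{L-fdi} applies.

2) For $\lambda=\lambda_*-\ii\eta$ with $\eta>0$,
$$|\lambda|^2\big(\mu_1^2-\beta(\lambda)\Omega\mu_1-\gamma(\lambda)g\big)=(\mu_1^2-g/\lambda_*)\eta^2-\Omega\mu_1\eta+\mu_1^2\lambda_*^2 .$$
The discriminant of the right side is $\mu_1^2(\Omega^2+4g\lambda_*-4\mu_1^2\lambda_*^2)>0$, and its linear coefficient is nonpositive. Hence it is negative for some $\eta>0$.

Let $P$ be the cyclic shift of order $N$ and let $c=\eta N/(2\pi)$. Taking $d_i=\lambda_*$, $a_{i0}=1$ and ring weights $c/\lambda_*$ gives $Y=\lambda_*I+c(I-P)$. Its eigenvalues are $\lambda_*+c(1-e^{2\pi\ii k/N})$, and their smallest real part is $\lambda_*$. The eigenvalue with $k=1$ tends to $\lambda_*-\ii\eta$ as $N\to\infty$. For large $N$, the strict case of Lemma~\ref{L-rot} applies.
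\end{proof}

\begin{rem}
Condition \eqref{main} does not involve the number of parameters, their size, the initial conditions, or any level of excitation. It allows $D=I$. If the regressors happen to be PE, the same condition gives exponential convergence of the estimates.
\end{rem}

Theorem~\ref{T-main} is sharp over all graphs with a given $\lambda_*$. We next consider one fixed graph, beginning with a common regressor.

\begin{thm}\label{T-common}
Let $m\ge2$. System \eqref{net} is convergent on the class $\psi_1=\dots=\psi_N\in\BL$ if and only if every eigenvalue $\lambda$ of $Y$ satisfies
\begin{equation}\label{exact}
\mu_1^2>\frac{|\im\lambda|}{|\lambda|^2}\,\Omega\mu_1+\frac{(\im\lambda)^2}{|\lambda|^2\re\lambda}\,\mu_2r^2 .
\end{equation}
The condition is also sufficient when $m=1$.
\end{thm}
\begin{proof}
Necessity is Lemma~\ref{L-rot}. For sufficiency, note that $\psi=I_N\otimes\psi_1$. Hence any complex change of basis in the node index, applied to both $x$ and $\theta$, preserves the form of \eqref{net}. The system therefore splits into independent systems, one for each Jordan block $\tilde Y$ of $Y$, and we may make the nilpotent part of each block arbitrarily small. The numerical range of $\tilde Y^{-1}$ is then arbitrarily close to $1/\lambda$. By \eqref{exact}, Lemma~\ref{L-range} applies with $\beta,\gamma$ slightly larger than $\beta(\lambda),\gamma(\lambda)$. Apply Lemma~\ref{L-fdi} to each block.
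\end{proof}

\begin{rem}
For a real spectrum, \eqref{exact} holds for all gains. This agrees with \cite[Lemma 8]{WZC}, which assumes PE and diagonalizability but no band limit. For $\Omega=0$, \eqref{exact} is the second-order consensus condition of Yu, Chen and Cao \cite{YCC}. Theorem~\ref{T-common} shows that, among all common band-limited regressors, a single rotating tone decides stability.
\end{rem}

With heterogeneous regressors a real spectrum no longer suffices. The relevant quantity is
$$\beta_*(Y)=\inf_B\ \tfrac12\big\|Y_B^{-1}-(Y_B^{-1})^T\big\|,$$
where $B$ ranges over the positive diagonal matrices.

\begin{thm}\label{T-slow}
Let $m\ge1$ and $\beta_*=\beta_*(Y)$.
\begin{enumerate}
\item If $\mu_1>\beta_*\Omega$, there is $g_0>0$ such that \eqref{net} is convergent on the class of all $\psi_1,\dots,\psi_N\in\BL$ whenever $\mu_2r^2<g_0$.
\item If $\mu_1<\beta_*\Omega$, then for all $\mu_2,r>0$ there are periodic PE regressors $\psi_i\in\BL$, with $p_i=1$, for which \eqref{net} has an exponentially growing solution.
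\item For any $D$, $\beta_*=0$ if and only if every strong component of the follower graph is detailed balanced.
\end{enumerate}
\end{thm}
\begin{proof}
Let $K_B$ be the skew-symmetric part of $Y_B^{-1}$, and let $G_B$ be the transfer matrix associated with $Y_B$. Then
\begin{equation}\label{skew}
\He\big(G_B(\ii\omega)^{-1}\big)=\mu_1I+\ii\omega K_B .
\end{equation}
This matrix is congruent to $\He G_B(\ii\omega)$, and its smallest eigenvalue is $\mu_1-|\omega|\|K_B\|$. Part 1) now follows from the last statement of Lemma~\ref{L-fdi}.

Order the strong components so that $Y$ is block lower triangular, with diagonal blocks $Y_k$. The diagonal blocks of $Y^{-1}$ are $Y_k^{-1}$. Multiplying the weights $b_i$ on the $k$th component by $\epsilon^k$ and letting $\epsilon\to0$ removes the off-diagonal blocks of $Y_B^{-1}$. Since passing to a principal submatrix does not increase the norm, $\beta_*(Y)=\max_k\beta_*(Y_k)$.

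Each $Y_k^{-1}$ has positive entries \cite[Theorem 6.2.7]{BP}. Thus the ratios $b_i/b_j$ stay bounded along a minimizing sequence, and the infimum $\beta_*(Y_k)$ is attained. It is zero exactly when $BY_k$ is symmetric for some $B$, that is, when $b_id_ia_{ij}=b_jd_ja_{ji}$ on the component. This proves 3).

For 2), choose a component with $\mu_1<\beta_*(Y_k)\Omega$. Give the other followers nonzero constant regressors and zero initial errors. Those upstream of the component keep zero errors, so we may assume that $Y$ is irreducible. By using only the first coordinate of each agent, we may also assume $m=1$.

Put $G_\Omega=G(\ii\Omega)$. We claim that there are finitely many complex vectors $u^l$ with
\begin{equation}\label{active}
\sum_l\re\big(\overline{u^l_i}\,(G_\Omega u^l)_i\big)<0\qquad\text{for every }i .
\end{equation}
The vectors of such sums form a convex cone in $\R^N$. If this cone misses the open negative orthant, separation gives a nonzero diagonal $B\ge0$ with $\He(BG_\Omega)\ge0$. If $b_j=0$, the $j$th diagonal entry of this matrix vanishes. So does its $j$th column, and hence $b_i(G_\Omega)_{ij}=0$ for all $i$. Thus $\ker B$ is invariant under $G_\Omega$, and therefore under $Y$. Irreducibility forces $B>0$. Then \eqref{skew} gives $\Omega\|K_B\|\le\mu_1$, a contradiction.

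By continuity, \eqref{active} persists if the $l$th term is evaluated at a frequency $\nu_l\in(0,\Omega)$, where the $\nu_l$ are distinct rationals close to $\Omega$. Let $T$ be a period of $\bar f(t)=\sum_l\re(u^le^{\ii\nu_lt})$, and let $\bar e$ be the periodic response of $G$ to $\bar f$. Then
$$c_i:=-\frac1T\int_0^T\bar f_i\bar e_i\,dt>0 .$$
Set $\Lambda(t)=\diag(\bar f_i(t)/\sqrt{c_i})$ and $\psi=\sqrt{\epsilon/\mu_2}\,\Lambda$. For small $\epsilon>0$ these regressors are PE and lie in $\BL$. With $x=\sqrt{\epsilon/\mu_2}\,z$, system \eqref{net} becomes
$$\dot z=-\mu_1Yz+\Lambda\theta,\qquad\dot\theta=-\epsilon\Lambda Yz .$$
Let $\Xi$ be the periodic solution of $\dot\Xi=-\mu_1Y\Xi+\Lambda$, and put $\mathcal L=-T^{-1}\int_0^T\Lambda Y\Xi\,dt$. For $\bar\theta=\col(\sqrt{c_i})$ we have $\Lambda\bar\theta=\bar f$ and $Y\Xi\bar\theta=\bar e$. Hence $\mathcal L\bar\theta=\bar\theta$. In the coordinates $(z-\Xi\theta,\theta)$, the monodromy matrix is
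$$\Phi_\epsilon=\begin{bmatrix}e^{-\mu_1YT}+O(\epsilon)&O(\epsilon)\\O(\epsilon)&I+\epsilon T\mathcal L+O(\epsilon^2)\end{bmatrix}.$$
A Schur complement shows that, locally uniformly in $s\in\mathbb C$,
$$(\epsilon T)^{-N}\det\big(\Phi_\epsilon-(1+\epsilon Ts)I\big)\longrightarrow\det(e^{-\mu_1YT}-I)\det(\mathcal L-sI).$$
The limit is a nonzero polynomial that vanishes at $s=1$. By Hurwitz's theorem, $\Phi_\epsilon$ has an eigenvalue $1+\epsilon T+o(\epsilon)$. It lies outside the unit circle for small $\epsilon$.
\end{proof}

Bounds on derivatives cannot replace the bound on bandwidth.

\begin{prop}\label{P-chirp}
Let $m\ge2$, and suppose that $Y$ has a non-real eigenvalue. Take \eqref{rot} with $\rho(t)=(1+t)^{-1/4}$ and $\nu(t)=\log(1+t)$. This regressor and all its derivatives are bounded on $[0,\infty)$. For every $\mu_1,\mu_2>0$, system \eqref{net} has a solution with $x$ unbounded.
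\end{prop}
\begin{proof}
Each derivative of the regressor is bounded by $\rho$ times a polynomial in $\nu$. Choose an eigenvalue with $\im\lambda<0$. In \eqref{mode}, the ratio $\kappa=x/y$ obeys
$$\dot\kappa=\rho-(\mu_1\lambda+\ii\nu)\kappa+\mu_2\lambda\rho\kappa^2 .$$
Conversely, each solution of this equation gives a solution of \eqref{mode} with $y\neq0$. Let $\kappa_0=\rho/(\mu_1\lambda+\ii\nu)$, so that $\kappa_0=O(\rho)$ and $\dot\kappa_0=O(\rho^5)$. Then $\delta=|\kappa-\kappa_0|$ satisfies, almost everywhere,
$$\dot\delta\le-\mu_1(\re\lambda)\delta+C\rho\delta^2+C\rho^3 .$$
Start with $\delta=0$ at a sufficiently late time. Then $\delta\le1$ for all later times, and $\delta=O(\rho^3)$. Consequently,
$$\frac d{dt}\log|y|=-\mu_2\rho\re(\lambda\kappa)=\mu_2\rho^2\,\frac{\nu|\im\lambda|-\mu_1|\lambda|^2}{|\mu_1\lambda+\ii\nu|^2}+O(\rho^4)\ge\frac{c}{\sqrt t\,\log t}$$
for some $c>0$ and all large $t$. Thus $|y|$ grows faster than every power of $t$. Since $|\kappa|\sim\rho/\nu$, so does $|x|$. The solution extends back to $t=0$ because \eqref{mode} is linear.
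\end{proof}

\section{Distributed controller design for nonlinear followers}\label{S-non}

State-dependent regressors are rarely band-limited. Along the bounded trajectories of an analytic system, however, they satisfy a substitute for Lemma~\ref{L-bern}. Write $\|\cdot\|_T$ for the norm of $L^2(0,T)$.

\begin{lem}\label{L-anal}
Let $S$ be a real-analytic vector field on $\R^n$, let $\varphi$ be a real-analytic matrix function on $\R^n$, and let $\mathbb K\subset\R^n$ be compact. There is $C$ with the following property. For every solution of $\dot v=S(v)$ that stays in $\mathbb K$ for $t\ge0$, every $T>0$ and every $\theta\in C^1[0,T]$, the function $f=\varphi(v)^T\theta$ satisfies
$$\|\dot f\|_T\le C\Big(\|f\|_T+\|\dot\theta\|_T+\sup_{[0,T]}|\theta|\Big).$$
\end{lem}
\begin{proof}
See Appendix~\ref{App-C}.
\end{proof}

Consider agents of order $\ell\ge1$ with states $v_i=\col(q_i,\dot q_i,\dots,q_i^{(\ell-1)})$:
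$$q_0^{(\ell)}=F_0(v_0,\sigma),\qquad q_i^{(\ell)}=F_i(v_i)+u_i .$$
The constant parameter vector $\sigma$ is unknown to all followers.

\begin{ass}\label{A-anal}
The function $F_0$ is real-analytic in $(v_0,\sigma)$. For each $i$, $F_0(\cdot,\sigma)-F_i=\varphi_i^T\theta_i^\circ$, where $\varphi_i$ is a known real-analytic matrix function and $\theta_i^\circ$ is an unknown constant vector.
\end{ass}

Polynomial, trigonometric, Gaussian and $\tanh$ basis functions are all admissible. Let $s_i=(d/dt+1)^{\ell-1}q_i$, which is a linear function of $v_i$. The gradient law is
\begin{equation}\label{nlaw}
e_i=d_i\sum_{j=0}^Na_{ij}(s_i-s_j),\qquad u_i=-\mu_1e_i+\varphi_i(v_i)^T\hat\theta_i,\qquad\dot{\hat\theta}_i=-\mu_2\varphi_i(v_i)e_i .
\end{equation}
Put $\xi=\col(v_i-v_0)$ and $\theta=\col(\hat\theta_i-\theta_i^\circ)$.

\begin{thm}\label{T-nonlin}
Let Assumptions~\ref{A-graph} and~\ref{A-anal} hold. Fix $D$, numbers $\mu_2,R>0$, and compact sets $\mathbb V$ and $\mathbb W$. There is $\mu_1^*$ such that the following holds for every $\mu_1\ge\mu_1^*$. If $\sigma\in\mathbb W$, $v_0(t)\in\mathbb V$ for all $t\ge0$, and $|\xi(0)|,|\theta(0)|\le R$, then the solution under \eqref{nlaw} exists and is bounded on $[0,\infty)$, and
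$$v_i(t)-v_0(t)\to0,\qquad i=1,\dots,N .$$
Moreover, $\hat\theta_i\to\theta_i^\circ$ for each $i$ for which $\varphi_i(v_0)$ is PE.
\end{thm}
\begin{proof}
Let $x=\col(s_i-s_0)$ and $f_i=\varphi_i(v_0)^T\theta_i$. The vector $\xi$ is a linear function of $x$ and of the state of a Hurwitz filter driven by $x$. Hence there is $C_0\ge1$, depending only on $\ell$ and $Y$, such that $|x(0)|\le C_0R$, $\|e^{-Yt}\|\le C_0e^{-\lambda_*t/2}$, and
\begin{equation}\label{filter}
\sup_{[0,T]}|\xi|\le C_0\Big(R+\sup_{[0,T]}|x|\Big),\qquad\|\xi\|_T\le C_0(R+\|x\|_T).
\end{equation}
Set $R_1=C_0(R+C_0^2R+1)+1$. Consider any interval $[0,T]$ on which $|\xi|,|\theta|\le R_1$. The constants $C$ below may depend on $R_1$, but not on $\mu_1\ge1$, on $T$, or on the particular solution.

By Assumption~\ref{A-anal},
$$(q_i-q_0)^{(\ell)}=F_0(v_i,\sigma)-F_0(v_0,\sigma)+\varphi_i(v_i)^T\theta_i-\mu_1e_i .$$
Lipschitz continuity on compact sets therefore gives
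\begin{equation}\label{nerr}
\dot x=-\mu_1e+f+\delta,\qquad|\delta|\le C|\xi|,\qquad|\dot\theta|\le C|e|,\qquad\frac{d}{dt}\frac{|\theta|^2}{2\mu_2}\le-e^Tf+C|\xi||e|,
\end{equation}
where $e=(Y\otimes I_m)x$. Write $E=\|f\|_T$. Variation of constants yields
$$\sup_{[0,T]}|x|\le C_0^2R+C\mu_1^{-1},\qquad\|x\|_T\le C\mu_1^{-1/2}+C\mu_1^{-1}(E+\|\xi\|_T).$$
For large $\mu_1$, these bounds and \eqref{filter} imply $\sup_{[0,T]}|\xi|\le R_1-1$ and
$$\|x\|_T+\|e\|_T\le C(\mu_1^{-1/2}+\mu_1^{-1}E),\qquad\|\xi\|_T\le C(1+\mu_1^{-1}E).$$
Apply Lemma~\ref{L-anal} to the leader, with state $(v_0,\sigma)$ and $\mathbb K=\mathbb V\times\mathbb W$. It gives $\|\dot f\|_T\le C(1+E)$. Since $\mu_1e=f+\delta-\dot x$, integration by parts gives
$$\mu_1\int_0^Te^Tf\,dt=E^2+\int_0^T(\delta^Tf+x^T\dot f)\,dt-\big[x^Tf\big]_0^T\ge E^2-C(1+E+\mu_1^{-1}E^2).$$
Also, $\mu_1\|\xi\|_T\|e\|_T\le C(\mu_1^{1/2}+E+\mu_1^{-1}E^2)$. Integrating the last inequality in \eqref{nerr}, we obtain for large $\mu_1$
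\begin{equation}\label{boot}
|\theta(T)|^2+\frac{\mu_2}{\mu_1}E^2\le R^2+C\mu_1^{-1/2}.
\end{equation}
After increasing $\mu_1^*$, this gives $|\theta(T)|\le R+1\le R_1-1$.

Thus neither $|\xi|$ nor $|\theta|$ can reach $R_1$. The solution is global and bounded, and \eqref{boot} holds for all $T$. Hence $f$, $\xi$ and $\dot\theta$ are square integrable. Since $\dot\xi$ is bounded, Barbalat's lemma gives $\xi\to0$. The last assertion follows by applying inequality \eqref{pe} of Appendix~\ref{App-B} to follower $i$.
\end{proof}

\begin{rem}
The state and frequency observer of \cite{WZC} is the case $\ell=1$, $F_i=0$, with $F_0$ linear in $v_0$. Theorem~\ref{T-nonlin} also covers heterogeneous followers and leaders with limit cycles or chaotic attractors. The threshold $\mu_1^*$ is uniform over all leader trajectories in $\mathbb V$, however weakly they excite the regressors. It is not explicit, because Lemma~\ref{L-anal} rests on Noetherianity and compactness.
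\end{rem}

\section{Examples}\label{S-ex}

Consider first a directed ring of three followers, each linked to the leader, with unit weights and $D=I$. Then $Y=2I-P$ is normal. The numerical range of $Y^{-1}$ is the triangle with vertices $1$ and $(5\pm\ii\sqrt3)/14$, so Lemma~\ref{L-range} applies with $\beta=\sqrt3/14$ and $\gamma=3/70$. These values are attained by the non-real eigenvalues. By Lemmas~\ref{L-fdi}--\ref{L-rot}, for $m\ge2$ the network is convergent for all heterogeneous regressors in $\BL$ if and only if
$$\mu_1^2>\frac{\sqrt3}{14}\,\Omega\mu_1+\frac3{70}\,\mu_2r^2 .$$

Next take the graph and gains used in \cite{WZC}:
$$H=\begin{bmatrix}2&0&0&-1\\-1&2&-1&0\\0&-1&1&0\\0&-1&-1&2\end{bmatrix},\qquad D=\diag(1,2,3,4),\qquad\mu_1=80,\qquad\mu_2=60 .$$
The positive vector $z=\col(120,176,200,197)$ satisfies $Yz\ge0.35z$ entrywise, so $\lambda_*\ge0.35$. By Theorem~\ref{T-main}, tracking is achieved for all regressors in $\mathcal B(55,1)$, whether or not they are PE.

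Here $D$ makes the spectrum real, but some bandwidth restriction is still necessary. For $x=\col(2\ii,1,-\ii,-1)$ we have $Hx=\col(1+4\ii,\,2-\ii,\,-1-\ii,\,-3+\ii)$. With $u=\ii\Omega x+\mu_1Yx$, the four numbers $d_i^{-1}\re(\overline{u_i}(G_\Omega u)_i)$ are
$$17\mu_1d_1-2\Omega,\qquad5\mu_1d_2-\Omega,\qquad2\mu_1d_3-\Omega,\qquad10\mu_1d_4-\Omega .$$
They are all negative when $\Omega>40\mu_1$, so \eqref{active} holds with a single vector. The proof of Theorem~\ref{T-slow} then destabilizes the network with one arbitrarily small sinusoid per follower. The same vector $x$ works for every other $D$ once $\Omega$ is large enough.

\section{Conclusion}\label{S-con}

With band-limited regressors, the unmodified gradient law achieves tracking on every fixed leader-rooted directed graph under the explicit condition \eqref{main}. It needs neither excitation nor a symmetrizing choice of local gains, and the condition is sharp for followers of dimension at least two. The same mechanism gives semi-global asymptotic tracking for exactly parameterized analytic followers with a bounded analytic leader. We have not determined the best condition for scalar followers, or the exact region of a general graph when the regressors are heterogeneous and adaptation is fast. Switching graphs and persistent disturbances are also outside the present analysis.

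\appendices
\section{Proof of Lemma~\ref{L-bern}}\label{App-A}

Let $h$ be a vector function such that $\mathcal Fh$ is smooth and compactly supported in $(\Omega,\infty)$, and put $k=\psi h$. Then $k$ is a Schwartz function, and $\mathcal Fk$ is supported in a compact subset of $(0,\infty)$. Both $h$ and $k$ extend to entire functions, and $k=\psi h$ on $\mathbb C$. The Fourier transform of $k(\cdot+\ii y)$ is $e^{-\omega y}\mathcal Fk$, and similarly for $h$. By \eqref{PW} and Plancherel's theorem, for every $y>0$,
$$\int e^{-2\omega y}|\mathcal Fk|^2d\omega\le r^2\int e^{-2(\omega-\Omega)y}|\mathcal Fh|^2d\omega .$$
Multiply by $4y$ and integrate over $y>0$. Since $\int_0^\infty4ye^{-2ay}dy=a^{-2}$ for $a>0$,
\begin{equation}\label{berg}
\int\frac{|\mathcal Fk|^2}{\omega^2}\,d\omega\le r^2\int\frac{|\mathcal Fh|^2}{w(\omega)^2}\,d\omega .
\end{equation}
The same argument in the lower half-plane proves \eqref{berg} when $\mathcal Fh$ is supported in $(-\infty,-\Omega)$. In that case $\mathcal Fk$ is supported in $(-\infty,0)$. The two cases have disjoint spectra on both sides of the inequality. Adding them proves \eqref{berg} for every smooth $\mathcal Fh$ with compact support in $U=\{|\omega|>\Omega\}$.

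Now let $u\in C_c^\infty(U)$ and choose $\mathcal Fh=wu$. Since $\psi$ is real on $\R$,
$$|\langle w\mathcal Ff,u\rangle|=|\langle f,h\rangle|=|\langle\theta,k\rangle|\le\|\omega\mathcal F\theta\|_2\,\|\omega^{-1}\mathcal Fk\|_2\le r\|\dot\theta\|_2\|u\|_2 .$$
Such $u$ are dense in $L^2(U)$ and $w$ vanishes outside $U$, so \eqref{bern} follows. The second statement follows from $|\omega|\le\Omega+w(\omega)$. \hfill$\square$

\section{Proof of Lemma~\ref{L-fdi}}\label{App-B}

After rescaling $\psi$ and $\theta$, we may assume $\mu_2=1$ and $g=r^2$. Write $Gf$ for the zero-state response to $f$, and put $\Gamma=\sup_\omega\|G(\ii\omega)\|$. Choose $w_0$ with $w_0^2\ge1+\tau\Gamma+g^2\Gamma^2$, and let $M$ be the bounded Fourier multiplier with symbol $\min\{w,w_0\}$. If $w$ is replaced by this symbol, the matrix in \eqref{fdi} is at least $I$ where $w\ge w_0$. It is continuous and positive definite on the compact set where $w\le w_0$. Hence there is $c>0$ with
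$$c\|f\|_2^2\le\tau\re\langle f,Gf\rangle+\|Mf\|_2^2-g^2\|Gf\|_2^2\qquad\text{for all }f\in L^2(0,\infty).$$
Consequently, for $f\in L^2(0,\infty)$ and $R\ge0$, the two estimates
\begin{equation}\label{apriori}
\re\langle f,Gf\rangle\le CR(R+\|f\|_2),\qquad\|Mf\|_2\le g\|Gf\|_2+CR
\end{equation}
imply $\|f\|_2\le C'R$. We first add a leakage $\epsilon\in(0,1]$ and then remove it. In Steps 1--3, no constant depends on $\epsilon$ or on the choice of $\psi\in\BL$.

\emph{Step 1: the leaky loop is invertible.} For $e\in L^2(0,\infty)$ define $\Delta_\epsilon e=\psi^T\vartheta$, where $\dot\vartheta=-\epsilon\vartheta+\psi e$ and $\vartheta(0)=0$. This operator is bounded on $L^2(0,\infty)$. The zero extension of $\vartheta$ lies in $H^1(\R)$, and $\|\dot\vartheta\|_2\le\|\psi e\|_2\le r\|e\|_2$. Using Lemma~\ref{L-bern}, we obtain
$$\re\langle\Delta_\epsilon e,e\rangle=\epsilon\|\vartheta\|_2^2\ge0,\qquad\|M\Delta_\epsilon e\|_2\le g\|e\|_2 .$$
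For $\alpha\in[0,1]$ let $\mathcal T_\alpha=I+\alpha\Delta_\epsilon G$. Writing $f=\mathcal T_\alpha f-\alpha\Delta_\epsilon Gf$ shows that \eqref{apriori} holds with $R=\|\mathcal T_\alpha f\|_2$. Thus the operators $\mathcal T_\alpha$ are uniformly bounded below. They depend continuously on $\alpha$ in norm, and $\mathcal T_0=I$. By the method of continuity, $\mathcal T_1$ is invertible.

\emph{Step 2: a bound independent of the leakage.} Consider \eqref{gen} with $\dot\theta=-\epsilon\theta-\psi e$, and put $R=|x(0)|+|\theta(0)|$. Then $e=Gf+e_0$, where the free response satisfies $\|e_0\|_2\le CR$. The closed loop is equivalent to the causal equation
$$\mathcal T_1f=e^{-\epsilon t}\psi^T\theta(0)-\Delta_\epsilon e_0 .$$
The right side is in $L^2$. By Step 1 and uniqueness for linear differential equations, $f\in L^2$, and therefore $\theta\in H^1(0,\infty)$. Integrating $\frac d{dt}|\theta|^2$ and $|\dot\theta+\epsilon\theta|^2$ gives
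$$\re\langle f,e\rangle\le\tfrac12|\theta(0)|^2,\qquad\int_0^\infty|\dot\theta|^2dt\le r^2\|e\|_2^2+\epsilon|\theta(0)|^2 .$$
The first inequality gives the first estimate in \eqref{apriori}. For the second, extend $\theta$ to $t<0$ by $(1+t)_+\theta(0)$. The extension $\theta_{\rm ext}$ lies in $H^1(\R)$ and satisfies
$$\|\dot\theta_{\rm ext}\|_2\le r\|e\|_2+\sqrt2R,\qquad\|f-\psi^T\theta_{\rm ext}\|_2\le rR .$$
Lemma~\ref{L-bern} gives $\|Mf\|_2\le g\|e\|_2+(\sqrt2+w_0)rR\le g\|Gf\|_2+CR$. Hence $\|f\|_2\le CR$.

\emph{Step 3: removing the leakage.} As $\epsilon\to0$, the solutions converge on compact intervals to the solution of \eqref{gen}. That solution therefore satisfies $\|f\|_2\le CR$. Since $A_p$ is Hurwitz, $\sup_t|x(t)|+\|x\|_2\le CR$ and $x\to0$. Also,
$$|\theta(t)|^2=|\theta(0)|^2-2\re\int_0^tf^*e\,ds\le CR^2 .$$
Thus $\dot f$ is bounded, and $f\to0$ by Barbalat's lemma.

\emph{Step 4: excitation.} If $\psi$ is PE, then
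\begin{equation}\label{pe}
\alpha_0|\theta(t)|^2\le\int_t^{t+T_0}|\psi(s)^T\theta(t)|^2ds\le2\int_t^{t+T_0}\big(|f|^2+r^2T_0^2|\dot\theta|^2\big)ds .
\end{equation}
This inequality uses only PE and $\|\psi\|\le r$. Integrating it gives $\|\theta\|_2\le CR$, where $C$ now depends on $\alpha_0$ and $T_0$. By shift invariance, all these estimates hold from any initial time. For $X=\col(x,\theta)$ and $t>t_0\ge0$, they give
$$(t-t_0)|X(t)|^2\le C\int_{t_0}^t|X|^2ds\le C|X(t_0)|^2 .$$
So $|X|$ is halved over every interval of some fixed length, which proves exponential stability.

For the last statement, choose $\Omega'>\Omega$ and $c'>0$ with $\He G(\ii\omega)\ge c'I$ for $|\omega|\le\Omega'$. With $\tau=g$, the matrix in \eqref{fdi} is at least $(gc'-g^2\Gamma^2)I$ on this interval. Outside it, the matrix is at least $((\Omega'-\Omega)^2-g\Gamma-g^2\Gamma^2)I$. Both bounds are positive for small $g$. \hfill$\square$

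\section{Proof of Lemma~\ref{L-anal}}\label{App-C}

Let $L_S$ denote the Lie derivative along $S$. The ring of real-analytic germs at a point is Noetherian \cite{Nar}. Hence the increasing sequence of modules generated by the germs of $\varphi,L_S\varphi,\dots,L_S^j\varphi$ stabilizes. Near each point of $\mathbb K$ we therefore have
$$L_S^k\varphi=\sum_{j<k}c_j\,L_S^j\varphi$$
for some $k$ and some scalar analytic functions $c_j$. Applying $L_S$ gives a relation of the same form for every larger $k$, on the same neighborhood. By compactness, there are $k\ge2$ and $C_1>0$ such that, for every constant vector $z$ and every trajectory in $\mathbb K$, the function $y=\varphi(v)^Tz$ satisfies
$$|y^{(k)}|\le C_1\sum_{j<k}|y^{(j)}| .$$
Let $\mathcal I$ be an interval of length one, and write $\|\cdot\|_{\mathcal I}$ for the norm of $L^2(\mathcal I)$. The interpolation inequality for intermediate derivatives \cite[Theorem 5.2]{AF} gives
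$$\sum_{j<k}\|y^{(j)}\|_{\mathcal I}\le\frac1{2C_1}\|y^{(k)}\|_{\mathcal I}+C\|y\|_{\mathcal I}\le\frac12\sum_{j<k}\|y^{(j)}\|_{\mathcal I}+C\|y\|_{\mathcal I}.$$
Thus $\|\dot y\|_{\mathcal I}\le C\|y\|_{\mathcal I}$, uniformly in $z$, in $\mathcal I$ and in the trajectory.

For $\mathcal I\subset[0,T]$, take $z$ to be the value of $\theta$ at the left endpoint. Then $\sup_{\mathcal I}|\theta-z|\le\|\dot\theta\|_{\mathcal I}$. Since $\varphi$ and $L_S\varphi$ are bounded on $\mathbb K$,
$$\|\dot f\|_{\mathcal I}\le\|\dot y\|_{\mathcal I}+C\|\dot\theta\|_{\mathcal I}\le C\big(\|y\|_{\mathcal I}+\|\dot\theta\|_{\mathcal I}\big)\le C\big(\|f\|_{\mathcal I}+\|\dot\theta\|_{\mathcal I}\big).$$
Square this inequality and sum over the unit intervals that partition $[0,\lfloor T\rfloor]$. On the remaining interval, of length less than one, use $|\dot f|\le C(|\theta|+|\dot\theta|)$. \hfill$\square$

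\end{document}
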